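# Label Noise Makes Support Vector Pursuit Sparse: The Sharp Exponent for Matérn-Type Kernels

Claude

*Autonomous unpublished manuscript*

Support vector pursuit adds an $\ell_1$ penalty to kernel logistic regression so that the fitted function uses few observations. We determine how few. Suppose that the kernel is of Matérn type with order $\gamma$, and that the $n$ binary labels are independent with probabilities bounded away from 0 and 1. The design points lie in a cube of fixed dimension $d$ and are polynomially separated, but are otherwise arbitrary. With high probability, for all tuning parameters at once, every solution has at most $n^{o(1)}\{1+(nB^2)^{d/(3d+2\gamma)}+n\lambda_2B\}$ nonzero coefficients. Here $B$ is the $\ell_1$-norm of the coefficients and $\lambda_2$ is the weight of the quadratic penalty. The exponent cannot be lowered, and the bound fails for noiseless labels. For log-odds of Hölder smoothness $s<(\gamma+d)/2$, a suitably tuned solution has in-sample squared error of order at most $n^{-2s/(2s+d)}$, up to logarithms, and at most $n^{d/(2s+d)+o(1)}$ support vectors. On a grid, both exponents are optimal in the worst case.

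KEY WORDS: Anti-concentration; Kernel logistic regression; $\ell_1$-regularization; Solution path; Support vector pursuit.

## 1. INTRODUCTION

In binary classification, labels $y_1,\ldots,y_n\in\{0,1\}$ are observed at points $x_1,\ldots,x_n\in\mathbb R^d$, and one wants to estimate the probabilities $\pi_i=P(y_i=1)$. A kernel machine models the log-odds by

$$\eta(x)=\beta_0+\sum_{j=1}^n\beta_jK(x,x_j). \tag{1}$$

The points with $\beta_j\ne0$ are the support vectors. Their number determines the cost of storing and evaluating the fit. Write

$$L_n(\eta)=\frac1n\sum_{i=1}^n\{-y_i\eta(x_i)+b(\eta(x_i))\}, \tag{2}$$

where $b(\eta)=\log(1+e^\eta)$ gives the logistic loss, and let $K$ also stand for the Gram matrix. Yuan and Zou (2009) introduced *support vector pursuit*,

$$(\hat\beta_0,\hat\beta)\in\arg\min\left[L_n(\eta)+\lambda_2\beta'K\beta+\lambda_1\|\beta\|_1\right], \tag{3}$$

and approximated its solution path by replacing $b$ with a quadratic spline. In their two experiments the method retained 8 of 101 and 27 of 200 observations, with no apparent loss of accuracy. They gave no bound on this number, although making it small is the purpose of the method.

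Without the $\ell_1$ penalty, the known results are negative. Steinwart (2003) showed that support vector machines retain a positive fraction of a noisy sample. Bartlett and Tewari (2007) showed, for a broad family of convex losses, that sparsity is lost wherever the conditional probability can be estimated. Small expansions can instead be imposed by greedy selection (Zhu and Hastie 2002), by compressing a dense fit (Cotter, Shalev-Shwartz, and Srebro 2013), or by subsampling (Rudi, Camoriano, and Rosasco 2015). Those results do not describe the minimizer of (3).

Existing sparsity theory for penalized estimators does not describe it either. The support bounds of Bickel, Ritov, and Tsybakov (2009) need restricted eigenvalues, whereas neighboring columns of $K$ are almost equal. Support stability over continuous dictionaries requires a sparse target and small noise (Duval and Peyré 2015; Del Grande, Brune, and Carioni 2026). Shi, Huang, Feng, and Suykens (2019) bound the support in kernel regression for nonconvex $\ell_q$ penalties, $q<1$. Polyanskiy and Wu (2020) count the atoms of a mixture likelihood estimate by using analyticity in one variable. The closest idea is the degrees-of-freedom identity for Gaussian errors (Meyer and Woodroofe 2000; Zou, Hastie, and Tibshirani 2007). It expresses the expected support size, at a fixed tuning parameter, as a covariance. It rests on integration by parts, which is unavailable when the design is fixed and the labels are binary.

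This article bounds the number of support vectors of (3), with the sharp exponent, for Matérn-type kernels and noisy binary labels. The bound holds along the whole solution path and for every polynomially separated design in a cube of fixed dimension. It assumes no smoothness of the $\pi_i$. It implies that, over a range of Hölder classes, the convex program (3) is both nearly minimax and nearly as sparse as any equally accurate expansion. Label noise, which prevents support vector machines from being sparse, is what makes (3) sparse.

Section 2 states the sparsity bound and shows that it needs noise. Section 3 treats estimation error, tuning, and lower bounds. Section 4 discusses limitations. The proofs are in the Appendix.

## 2. SPARSITY ALONG THE SOLUTION PATH

### 2.1 Conditions

All cubes are half-open dyadic subcubes of $[0,1)^d$. A cube is *occupied* if it contains a design point. We write $3Q$ and $5Q$ for concentric dilates of $Q$, and $N(Q)$ for the number of design points in $3Q$.

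**(K)** $K(x,x')=\Phi(x-x')$, where

$$\Phi(x)=\int_0^\infty e^{-|x|^2/(4t)}\mu(t)\,dt. \tag{4}$$

Here $\mu$ is a probability density, and for some $\gamma>0$ the ratio $\mu(t)/t^{\gamma/2-1}$ lies between two positive constants on $(0,1]$.

**(L)** The function $b$ is convex, and $b'$ is Lipschitz with $b'(-\infty)=0$ and $b'(\infty)=1$.

**(N)** The labels are independent, and $\pi_*\le\pi_i\le1-\pi_*$ for a constant $0<\pi_*<1/2$.

**(D)** The design points are fixed, lie in $[0,1)^d$, and satisfy $\|x_i-x_j\|_\infty\ge n^{-A}$ for $i\ne j$. For every dyadic $h$, at most $C_0h^{-d_0}$ cubes of side $h$ are occupied. Here $A>0$, $C_0\ge1$, and $0<d_0\le d$ are constants.

The choice $\mu(t)\propto t^{\gamma/2-1}e^{-t}$ gives the Matérn kernel whose reproducing kernel Hilbert space is the Sobolev space of order $(\gamma+d)/2$. The case $\gamma=1$ is $e^{-|x-x'|}$. Any fixed bandwidth is allowed. Condition (L) covers the logistic loss. It also covers the two-knot spline loss of Yuan and Zou (2009), for which $b'$ is a linear ramp.

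The second part of (D) always holds with $d_0=d$. A smaller $d_0$ describes data on a lower-dimensional set. Separation holds with probability tending to one, for a suitable $A$, when the points are sampled independently from a distribution that gives mass $O(t^c)$ to balls of radius $t$, for some $c>0$.

We call the design *regular* if, in addition, every occupied cube $Q$ of side $h$ satisfies

$$\frac{nh^{d_0}}{C_0\log n}\le N(Q)\le C_0(\log n)\max(1,nh^{d_0}). \tag{5}$$

Grids are regular with $d_0=d$. So, with high probability, are samples from a density bounded above and away from zero on the cube. For a sufficiently large constant $C$, put

$$\Gamma_n=\begin{cases}\exp\{C(\log\log n)^2\}&\text{for regular designs},\\ \exp\{C\sqrt{\log n}\,\log\log n\}&\text{in general}.\end{cases} \tag{6}$$

In both cases $\Gamma_n=n^{o(1)}$. Throughout, constants and the meaning of "large $n$" depend only on $d$, $\mu$, $b$, and the constants in the stated assumptions.

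### 2.2 The Number of Support Vectors

For a solution of (3), let $\hat k=\#\{j\ge1:\hat\beta_j\ne0\}$ and $\hat B=\|\hat\beta\|_1$.

*Theorem 1.* Assume (K), (L), (N), and (D), and let $n$ be large. With probability at least $1-1/n$, simultaneously for all $\lambda_1>0$ and $\lambda_2\ge0$, every solution of (3) satisfies

$$\hat k\le\Gamma_n\left\{1+(n\hat B^2)^{\theta}+n\lambda_2\hat B\right\},\qquad\theta=\frac{d_0}{3d_0+2\gamma}. \tag{7}$$

Because the bound is simultaneous, it applies to tuning parameters chosen by cross-validation or by any other rule. For the logistic loss, comparison with the zero function gives $\hat B\le(\log2)/\lambda_1$. A fixed $\lambda_1$ with $\lambda_2=0$ therefore leaves at most $n^{\theta+o(1)}$ support vectors, and $\theta<1/3$ in every dimension. Ordinary kernel logistic regression retains all $n$ points.

The proof starts from the Karush–Kuhn–Tucker conditions. Let $\hat\eta$ be the fitted function, and define

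$$\alpha_i=y_i-b'(\hat\eta(x_i))-2n\lambda_2\hat\beta_i,\qquad g(x)=\sum_{i=1}^n\alpha_i\Phi(x-x_i). \tag{8}$$

Then

$$|g(x_j)|\le n\lambda_1\ \text{ for all }j,\qquad g(x_j)=n\lambda_1\operatorname{sign}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0. \tag{9}$$

Thus support vectors of the same sign are tied extrema of $g$.

On a cube $Q$ of side $h$, the labels contribute to $g$ a rough fluctuation of size about $h^\gamma\sqrt{N(Q)}$. Distant observations and coefficients act only through polynomials with few parameters, and these cannot arrange many ties. Nearby coefficients of total mass $B(Q)$ change $g$ by at most about $h^\gamma\{N(Q)h^\gamma+n\lambda_2\}B(Q)$. Many ties can occur only where this change is comparable to the fluctuation. The total mass $\hat B$ limits the number of such cubes, and this gives (7).

### 2.3 Example: Noiseless Labels

Condition (N) cannot be dropped. Take $d=2$ and the logistic loss. Place $n/2$ equally spaced points on each of two fixed concentric circles, with label 1 on one circle and 0 on the other.

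Strict convexity of the loss makes the fitted values unique, so by rotational symmetry they are constant on each circle. The matrix $K$ is invertible and commutes with the rotation. Hence $\hat\beta$ is also constant on each circle, and either $\hat\beta=0$ or $\hat k\ge n/2$.

If $\hat\beta=0$, then $\hat\beta_0=0$, and (9) gives $n^{-2}(y-\tfrac12)'K(y-\tfrac12)\le\lambda_1/2$. The left side has a positive limit, because $\Phi$ has a positive spectral density. For $\lambda_2=0$ and a small fixed $\lambda_1$, we therefore have $\hat k\ge n/2$ for large $n$, although $\hat B$ stays bounded.

## 3. ACCURACY AND OPTIMALITY

### 3.1 Estimation of Class Probabilities

In this section $\sigma(\eta)=1/(1+e^{-\eta})$ and $\hat\pi_i=\sigma(\hat\eta(x_i))$. Put

$$J_n=n^{\frac{d_0}{2s+d_0}},\qquad\lambda_1^\circ=(\log n)^{2d+1}n^{-\frac{s+\gamma+d_0}{2s+d_0}},\qquad\lambda_2^\circ=n^{-\frac{\gamma+d_0}{2s+d_0}}. \tag{10}$$

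*Theorem 2.* Assume (K) and (D), use the logistic loss, and let $n$ be large. Suppose that the labels are independent with $\pi_i=\sigma(\eta_0(x_i))$, where $\eta_0$ lies in a fixed ball of the Hölder space $C^s(\mathbb R^d)$ and $0<s<(\gamma+d_0)/2$. With probability at least $1-2/n$, every solution with $\lambda_1^\circ\le\lambda_1\le2\lambda_1^\circ$ and $0\le\lambda_2\le\lambda_2^\circ$ satisfies

$$\frac1n\sum_{i=1}^n(\hat\pi_i-\pi_i)^2\le C(\log n)^{2d+1}n^{-\frac{2s}{2s+d_0}}, \tag{11}$$

$$(n\hat B^2)^\theta\le CJ_n,\qquad\hat k\le\Gamma_nJ_n(1+\lambda_2/\lambda_1). \tag{12}$$

On a grid, the power of $n$ in (11) is the classical minimax rate (see Tsybakov 2009). When $\lambda_2\le\lambda_1$, it is attained with at most $n^{d_0/(2s+d_0)+o(1)}$ support vectors. Even at $\lambda_2=\lambda_2^\circ$, the usual order of a purely quadratic penalty, the fraction of support vectors is at most $n^{-s/(2s+d_0)+o(1)}$.

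Theorem 2 places a sparse and accurate fit on the path. An information criterion finds such a fit without knowledge of $s$ or $d_0$.

*Corollary 1.* Under the assumptions of Theorem 2, take one solution for each $\lambda_1=2^{-j}$, $0\le j\le(\log n)^2$, with any $\lambda_2\in[0,\lambda_1]$. Select the one that minimizes $nL_n(\hat\eta)+(\log n)^3\hat k$. With probability at least $1-3/n$, it satisfies

$$\sum_{i=1}^n(\hat\pi_i-\pi_i)^2+\hat k\le\Gamma_nJ_n. \tag{13}$$

### 3.2 Lower Bounds

*Theorem 3.*

(a) Let the design be the grid $\{0,1/n_1,\ldots,1-1/n_1\}^d$, with $n=n_1^d$, and let $s>0$. There is a constant $c>0$, depending only on $s$ and $d$, with the following property. For any kernel and any integer $1\le k\le cn/\log n$, there is an $\eta_0$ in the unit ball of $C^s(\mathbb R^d)$ such that every expansion (1) with at most $k$ support vectors has

$$\frac1n\sum_{i=1}^n\{\sigma(\eta(x_i))-\sigma(\eta_0(x_i))\}^2\ge c\,(k\log n)^{-2s/d}. \tag{14}$$

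(b) Let $d=1$ and $K(x,x')=e^{-|x-x'|}$, and assume (L). For any distinct design points, any labels, and any $\lambda_1>0$ and $\lambda_2\ge0$, every solution of (3) has $\hat k\ge2n\lambda_2\hat B$.

Take $k=\lfloor J_n(\log n)^{-C'}\rfloor$ in part (a), with $d_0=d$ and $C'$ large. For the resulting $\eta_0$, every expansion as accurate as (11) has more than $k$ support vectors, however it is computed. On a grid, support vector pursuit with $\lambda_2\le\lambda_1$ is therefore within a factor $\Gamma_n$ of the smallest possible worst-case size.

For the same $\eta_0$, the solution in Theorem 2 with $\lambda_2=0$ has $\hat k>k$ and $(n\hat B^2)^\theta\le CJ_n$. Hence the exponent $d/(3d+2\gamma)$ in (7) cannot be reduced, for any $d$ and $\gamma$. Part (b) matches the last term of (7).

## 4. DISCUSSIONS

For Matérn-type kernels and noisy labels, the $\ell_1$ penalty removes the conflict between sparsity and probability estimation that arises with a purely quadratic penalty. No thresholding, subsampling, or perturbation of the data is needed. Theorem 1 also applies to the two-knot spline loss, and thus to the piecewise linear path that Yuan and Zou (2009) compute. The results suggest taking $\lambda_2$ no larger than $\lambda_1$ when sparsity matters.

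The bounds identify exponents and are not meant as numerical estimates for small samples. Their constants depend on the ambient dimension, and we do not know whether $\Gamma_n$ can be replaced by a power of $\log n$. Condition (K) excludes the Gaussian kernel. It also excludes nonstationary spline kernels, although it includes kernels that generate the same Sobolev spaces. The hinge loss is not of the form (2) with (L).

## APPENDIX: PROOFS

Write $\tau=\log n$. In A.1–A.3, $n$ is large. The positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

Set

$$m=\lceil\tau^{2d+2}\rceil,\quad\kappa=\min(1,\gamma/2),\quad a=\lceil(2\gamma+1)/\kappa\rceil,\quad a'=2(2\gamma+3+ad).$$

Note that $a\ge4$. A *ratio* is a power of two, $r$, with $\tau^{2d+3+5/d_0}\le r\le n$. Every ratio exceeds any fixed multiple of $m$.

We first separate the short-range part of the kernel. For $0<h\le1$, let

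$$\psi_h(x)=h^{-\gamma}\int_0^{(h/\tau)^2}e^{-|x|^2/(4t)}\mu(t)\,dt.$$

*Lemma 1.*

(i) The function $\psi_h$ is positive semidefinite, and $0\le\psi_h\le1$. If $|x|\ge h$, then $h^\gamma\psi_h(x)\le e^{-\tau^2/4}$.

(ii) $|\psi_h(x)-\psi_h(x')|\le C(|x-x'|/h)^\kappa$.

(iii) If $r$ is a ratio and $z_1,\ldots,z_m$ are at mutual distance at least $h/r$, then the matrix $(\psi_h(z_l-z_{l'}))$ has smallest eigenvalue at least $2r^{-2\gamma}$.

(iv) There is an integer $q\le C\tau^2$ such that, for every cube $Q$ of side $h$ and every $x'$, the function $x\mapsto(\Phi-h^\gamma\psi_h)(x-x')$ is within $e^{-\tau^2}$ on $3Q$ of a polynomial of degree at most $q$.

*Proof.* Gaussian kernels are positive semidefinite, and $\psi_h\le C\tau^{-\gamma}$ by (K). For $|x|\ge h$, the Gaussian factor in the integral is at most $e^{-\tau^2/4}$. This proves (i).

The values of $e^{-|\cdot|^2/(4t)}$ at $x$ and $x'$ differ by at most $\min(1,|x-x'|/\sqrt t)\le(|x-x'|/\sqrt t)^\kappa$. Integration gives (ii), because $\kappa<\gamma$.

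For (iii), restrict the integral to $t\le h^2/(r\tau)^2$. This can only decrease the smallest eigenvalue. The diagonal entries of the restricted matrix are equal and at least $c(r\tau)^{-\gamma}$. Each off-diagonal entry is at most $e^{-\tau^2/4}$ times a diagonal entry. By diagonal dominance, the smallest eigenvalue is at least $(c/2)(r\tau)^{-\gamma}\ge2r^{-2\gamma}$.

For (iv), let $z$ be the center of $Q$ and let $x\in3Q$. The function

$$\zeta\mapsto(\Phi-h^\gamma\psi_h)(z+\zeta(x-z)-x')$$

is a mixture of Gaussians with $t\ge(h/\tau)^2$, so it extends to an entire function. For $|\zeta|\le2$, the imaginary part of the argument has length at most $3\sqrt d\,h$, and the modulus is at most $e^{9d\tau^2/4}$. By Cauchy's estimate, the Taylor polynomial of degree $q$ has error at most $2^{-q}e^{9d\tau^2/4}$ at $\zeta=1$. Its $j$th coefficient is a homogeneous polynomial of degree $j$ in $x-z$. Take $q=\lceil(4d+2)\tau^2\rceil$. $\square$

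For a cube $Q$ of side $h$, consider the polynomials of degree at most $q$ that are bounded by $e^{\tau^2}$ on $3Q$. Fix an $e^{-\tau^2}$-net of them in the supremum norm on $3Q$. Let $\mathcal U_Q$ consist of the functions

$$u(x)=h^{-\gamma}p_1(x)-\sum_{x_i\in3Q}b'(p_2(x_i))\psi_h(x-x_i),$$

with $p_1,p_2$ in this net. The class does not depend on the labels. The volume bound for nets allows us to take

$$|\mathcal U_Q|\le(3e^{2\tau^2})^{2(q+1)^d}\le\exp(C\tau^{2d+2}).$$

For $u\in\mathcal U_Q$, put

$$Z_u(x)=u(x)+\sum_{x_i\in3Q}y_i\psi_h(x-x_i).$$

The next lemma shows that no $Z_u$ has many nearly tied local extrema. It adapts the chain argument for the Littlewood–Offord problem (Erdős 1945; Lubell 1966) to a vector of maxima. The reduction to fair coins is a Bernoulli decomposition, as in Aizenman, Germinet, Klein, and Warzel (2009).

*Lemma 2.* With probability at least $1-1/(2n)$, the following holds for every occupied cube $Q$ of side $h\ge n^{-A}$, every ratio $r$, every integer $1\le\epsilon\le n$, and every $u\in\mathcal U_Q$. There are no $m$ occupied subcubes $R_1,\ldots,R_m$ of $Q$, of side $hr^{-a}$ and with centers at mutual sup-distance at least $h/r$, such that

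$$N(R_l)\ge\epsilon^2r^{a'}\quad\text{and}\quad\Big|\max_{x_j\in R_l}Z_u(x_j)\Big|\le\epsilon,\qquad l=1,\ldots,m. \tag{A.1}$$

On the same event, this also holds with the maximum replaced by the minimum.

*Proof.* Generate the labels in two stages. Independently for each $i$, declare $i$ *fair* with probability $2\pi_*$. A fair index receives a Bernoulli$(1/2)$ label. Any other index receives a Bernoulli$((\pi_i-\pi_*)/(1-2\pi_*))$ label.

At most $Cn\tau$ cubes $R$ of side at least $n^{-A-a}$ have $N(R)\ge\tau^2$. By Chernoff's bound, outside an event of probability $Cn\tau e^{-\pi_*\tau^2/4}$, each of them has at least $\pi_*N(R)$ fair indices in $3R$. Condition on a set of fair indices with this property.

Fix $Q,r,\epsilon,u$, and subcubes as in the statement that satisfy the first condition in (A.1). Let $z_l$ be the center of $R_l$, and let $T_l$ be the set of fair indices in $3R_l$. The sets $3R_l$ are disjoint subsets of $3Q$, and $|T_l|\ge\pi_*\epsilon^2r^{a'}$.

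Generate the labels in $T_l$ by choosing a uniformly random ordering of $T_l$ and an independent count $v_l\sim\mathrm{Bin}(|T_l|,1/2)$. The first $v_l$ indices receive label 1 and the rest receive 0. Condition on all the orderings and on all labels outside $\bigcup_lT_l$. Then

$$M_l(v)=\max_{x_j\in R_l}Z_u(x_j)$$

is a function of the independent counts $v=(v_1,\ldots,v_m)$.

Replacing $v$ by $\tilde v$ flips exactly $|\tilde v_l-v_l|$ labels in $T_l$, all in the same direction. Put $\Delta=\tilde v-v$ and $\Sigma=(\psi_h(z_l-z_{l'}))$. By Lemma 1(ii), at every point of $R_l$ the function $Z_u$ changes by $(\Sigma\Delta)_l$, with an error of at most $Cr^{-a\kappa}\|\Delta\|_1$. The same is therefore true of its maximum:

$$|M_l(\tilde v)-M_l(v)-(\Sigma\Delta)_l|\le Cr^{-a\kappa}\|\Delta\|_1.$$

If both $v$ and $\tilde v$ satisfy (A.1), then Lemma 1(iii) gives

$$2r^{-2\gamma}\|\Delta\|_2\le\|\Sigma\Delta\|_2\le2\epsilon\sqrt m+Cmr^{-a\kappa}\|\Delta\|_2.$$

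Since $Cmr^{-a\kappa}\le r^{-2\gamma}$, we obtain $\|\Delta\|_2\le\epsilon r^{2\gamma+1}$.

The count vectors satisfying (A.1) thus lie in a box with at most $2\epsilon r^{2\gamma+1}$ integer values in each coordinate. Each value of $v_l$ has probability at most $|T_l|^{-1/2}$. The conditional probability of (A.1) is therefore at most

$$\left(\frac{2\epsilon r^{2\gamma+1}}{\sqrt{\pi_*}\,\epsilon r^{a'/2}}\right)^m\le r^{-(ad+1)m}.$$

There are at most $r^{adm}$ choices of subcubes. Summing over them leaves $r^{-m}\le\exp(-\tau^{2d+2}\log\tau)$. There are at most $\exp(C\tau^{2d+2})$ choices of $(Q,r,\epsilon,u)$, so a union bound completes the proof for maxima. Minima are treated identically. $\square$

From now on, work on the event of Lemma 2, and assume that the mean label $\bar y$ lies in $[\pi_*/2,1-\pi_*/2]$. Both hold with probability at least $1-1/n$. The rest of the argument is deterministic.

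Fix any solution. The equation for the intercept is $n^{-1}\sum_ib'(\hat\eta(x_i))=\bar y$, and $|\hat\eta-\hat\beta_0|\le\hat B$. Hence $b'(\hat\beta_0-\hat B)\le\bar y\le b'(\hat\beta_0+\hat B)$, and (L) gives

$$|\hat\beta_0|\le\hat B+C. \tag{A.2}$$

We may assume that $\hat\beta\ne0$, $\hat B\le n^{1/\theta}$, and $n\lambda_2\hat B\le n$, because otherwise (7) is trivial. Then (8) and (9) give $n\lambda_1\le\|\alpha\|_1\le3n$. For a cube $Q$ of side $h$, define

$$B(Q)=\sum_{x_j\in5Q}|\hat\beta_j|,\qquad E(Q)=N(Q)h^{2\gamma}B(Q)^2.$$

None of $N$, $B$, and $E$ increases on passing to a subcube.

*Lemma 3.* Let $Q$ be occupied, with side $h\ge n^{-A}$ and $n\lambda_2B(Q)\le1$, and let $r$ be a ratio. The support vectors in $Q$ are covered by two families of occupied subcubes:

- at most $2\cdot3^dm$ *ordinary children*, of side $h/r$;
- at most $r^{ad}$ *light children* $R$, of side $hr^{-a}$, each satisfying

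$$N(R)\le r^{a'+1}\max\{1,N(Q)E(Q)\}. \tag{A.3}$$

*Proof.* Apply Lemma 1(i) and (iv) to each term of $g$ and of $\hat\eta$. The resulting polynomials are bounded by $n^C$ on $3Q$, so we can round them to the net. For either choice of sign, this gives net polynomials $p_1,p_2$ with

$$g(x)\mp n\lambda_1=p_1(x)+h^\gamma\sum_{x_i\in3Q}\alpha_i\psi_h(x-x_i)+O(n^Ce^{-\tau^2/4}),\qquad x\in Q,$$

$$|\hat\eta(x)-p_2(x)|\le h^\gamma B(Q)+n^Ce^{-\tau^2/4},\qquad x\in3Q.$$

Substitute the definition of $\alpha_i$, and use the Lipschitz property of $b'$ and the bound $h^{-\gamma}\le n^{\gamma A}$. For some $u\in\mathcal U_Q$ and all $x\in Q$,

$$|h^{-\gamma}\{g(x)\mp n\lambda_1\}-Z_u(x)|\le CN(Q)h^\gamma B(Q)+2n\lambda_2B(Q)+1\le\epsilon, \tag{A.4}$$

where $\epsilon=\lceil CN(Q)h^\gamma B(Q)+3\rceil$. Note that $\epsilon^2\le C\max\{1,N(Q)E(Q)\}$.

Declare an occupied subcube $R$ of side $hr^{-a}$ light if $N(R)<\epsilon^2r^{a'}$. Light subcubes satisfy (A.3). If $\epsilon>n$, all occupied subcubes of this side are light and we are done.

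Otherwise, consider the subcubes that are not light and contain a support vector with positive coefficient. By (9), the maximum of $g-n\lambda_1$ over the design points in such a subcube is zero. By (A.4), the subcube satisfies both conditions in (A.1). Choose a maximal family of these subcubes with centers at mutual sup-distance at least $h/r$. By Lemma 2, it has fewer than $m$ members.

By maximality, each subcube under consideration has its center within sup-distance $h/r$ of the center of a member. So all of them lie in at most $3^dm$ cubes of side $h/r$. Negative coefficients are handled in the same way, using minima. $\square$

For a threshold $H\ge2$, call $Q$ *quiet* if

$$n\lambda_2B(Q)\le1\quad\text{and}\quad E(Q)\le1/(2H).$$

Every subcube of a quiet cube is quiet.

*Lemma 4.* There is a deterministic $H\le\Gamma_n$ such that every quiet cube contains at most $\Gamma_n$ support vectors.

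*Proof.* Starting from an occupied quiet cube, apply Lemma 3 repeatedly to build a tree. Stop at a cube if its side is less than $n^{-A}$ or if $N(Q)\le H$. The leaves cover the support vectors in the starting cube. By (D), each leaf contains at most $H$ design points. It remains to choose the ratios and count the leaves.

*General designs.* Use the same ratio throughout, namely the smallest power of two with $r\ge e^{\sqrt\tau}$, and let $H=r^{a'+1}$. A branch of the tree has at most $T=A\sqrt\tau+1$ steps.

Put $w(Q)=HE(Q)\le1/2$. Suppose that a light child $R$ of $Q$ is not a leaf. Then $N(R)>H$, so (A.3) forces $N(R)\le w(Q)N(Q)$. It follows that

$$w(Q)\ge1/n\qquad\text{and}\qquad w(R)\le w(Q)^2.$$

Since $w$ never increases along a branch, a branch has at most $C\log\tau$ light steps. A leaf is specified by the sequence of step types and by the child chosen at each step. The number of leaves is therefore at most

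$$2^{T+1}(2\cdot3^dm)^Tr^{Cad\log\tau}\le\exp(C\sqrt\tau\log\tau).$$

*Regular designs.* Put $a''=a'+2+ad$ and $H=(2\tau^{2d+3+5/d_0})^{a''}$. At a cube $Q$ that is not a leaf, let $D=\min\{N(Q),1/E(Q)\}$, so that $H\le D\le n$. Use the largest power of two $r$ with $r^{a''}\le D$. This is a ratio, and $r\ge D^{1/(2a'')}$.

By (A.3), a light child would have $N(R)\le r^{a'+1}N(Q)/D\le r^{-1-ad}N(Q)$. Since $N(Q)>C_0\tau$, condition (5) gives $N(R)\ge(C_0\tau)^{-2}r^{-ad}N(Q)$. These inequalities are incompatible, so there are no light children.

By (5) and the definition of $E$, an ordinary child $Q'$ satisfies

$$N(Q')\le\max\{C_0\tau,\ r^{-d_0/2}N(Q)\},\qquad E(Q')\le r^{-2\gamma}E(Q).$$

If $D=N(Q)$, then either $Q'$ is a leaf or $\log N(Q')\le(1-c)\log N(Q)$. Otherwise $1/E(Q)\le n$ and $\log(1/E(Q'))\ge(1+c)\log(1/E(Q))$. Each case occurs at most $C\log\tau$ times on a branch. There are thus at most $(2\cdot3^dm)^{C\log\tau}\le\exp\{C(\log\tau)^2\}$ leaves. $\square$

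We now count the occupied cubes of a given side $h$ that are not quiet. Summing over cubes of side $h$, we have $\sum_QN(Q)\le3^dn$ and $\sum_QB(Q)\le5^d\hat B$. So at most $5^dn\lambda_2\hat B$ cubes have $n\lambda_2B(Q)>1$. By Hölder's inequality, the number with $E(Q)>1/(2H)$ is at most

$$\sum_Q\{2HE(Q)\}^{1/3}=(2Hh^{2\gamma})^{1/3}\sum_QN(Q)^{1/3}B(Q)^{2/3}\le C(Hn\hat B^2h^{2\gamma})^{1/3}.$$

By (D), it is also at most $C_0h^{-d_0}$. The geometric mean of these two bounds, with weights $3\theta$ and $1-3\theta$, equals $C(Hn\hat B^2)^\theta$. There are at most $C\tau$ possible sides $h\ge n^{-A}$. Hence the number $V$ of occupied cubes of side at least $n^{-A}$ that are not quiet satisfies

$$V\le C\tau\{(Hn\hat B^2)^\theta+n\lambda_2\hat B\}.$$

For each support vector, descend through the cubes containing it, and stop at the first one that is quiet or has side less than $n^{-A}$. That cube is either $[0,1)^d$ or one of the $2^d$ immediate subcubes of a cube counted in $V$. It contains at most $\Gamma_n$ support vectors, by Lemma 4 or by separation. Thus $\hat k\le(1+2^dV)\Gamma_n$. Enlarging the constant in $\Gamma_n$ gives (7). $\square$

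### A.2 Proof of Theorem 2

Condition (N) holds because $\eta_0$ is bounded. Identify functions with their vectors of values at the design points, and write $\Lambda=nL_n$. Take a dyadic $h\asymp n^{-1/(2s+d_0)}$, so that $J_n\asymp h^{-d_0}\asymp nh^{2s}$.

*Step 1: A comparison fit.* We use two standard properties of sufficiently regular, compactly supported orthonormal wavelets (Meyer 1992).

- A function in a fixed ball of $C^s$ has level-$j$ coefficients of size $O(2^{-j(s+d/2)})$, and truncating its series at level $j$ gives uniform error $O(2^{-js})$.
- The squared Sobolev norm of order $t$ is equivalent to the sum of the squared coefficients, weighted by $2^{2jt}$.

Truncate the series of $\eta_0$ at scale $h$, and discard the terms whose support contains no design point. Call the result $f$. It is within $Ch^s$ of $\eta_0$ on the design. By (D), at most $C2^{jd_0}$ terms remain at level $j$.

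Restricting (4) to $t\le(1+|\omega|)^{-2}$ shows that the spectral density of $\Phi$ at $\omega$ is at least $c(1+|\omega|)^{-\gamma-d}$. The kernel norm is therefore bounded by a multiple of the Sobolev norm of order $(\gamma+d)/2$. Since $2s<\gamma+d_0$,

$$f'K^{-1}f\le\|f\|_{\mathcal H_K}^2\le C\sum_{1\le2^j\le1/h}2^{j(\gamma+d_0-2s)}\le Ch^{2s-\gamma-d_0}.$$

Let $z=nh^{\gamma+d_0}$, $\beta^*=(K+zI)^{-1}f$, and $\eta^*=K\beta^*$. Diagonalizing $K$ shows that each of $z^{-1}\|\eta^*-f\|_2^2$, $z\|\beta^*\|_2^2$, and $\beta^{*\prime}K\beta^*$ is at most $f'K^{-1}f$. Using $\|\beta^*\|_1\le\sqrt n\|\beta^*\|_2$, we obtain

$$\|\eta^*-\eta_0\|_2^2\le CJ_n,\qquad\|\beta^*\|_1\le Ch^{s-\gamma-d_0},\qquad n\lambda_2\beta^{*\prime}K\beta^*\le CJ_n.$$

Also,

$$\Lambda(\eta^*)-\Lambda(\eta_0)\le(\pi-y)'(\eta^*-\eta_0)+\|\eta^*-\eta_0\|_2^2/8.$$

By Hoeffding's inequality, the right side is at most $CJ_n$ with probability at least $1-n^{-2}$. We have $n\lambda_1\asymp\tau^{2d+1}h^{\gamma-s}$. Comparing any solution with $(0,\beta^*)$ therefore gives

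$$\Lambda(\hat\eta)-\Lambda(\eta_0)+n\lambda_1\hat B\le C\tau^{2d+1}J_n. \tag{A.5}$$

*Step 2: The columns of $K$ lie near a small subspace.* The matrix $\Psi=(h^\gamma\psi_h(x_i-x_j))$ is positive semidefinite, with diagonal entries at most $h^\gamma$. Remove its leading $\lceil J_n\rceil$ spectral components. The remainder $\Psi_1$ has operator norm at most $nh^\gamma/J_n$. Its columns satisfy

$$\|\Psi_1e_j\|_2^2\le\|\Psi_1\|\,(\Psi_1)_{jj}\le nh^{2\gamma}/J_n.$$

Let $W\subset\mathbb R^n$ be spanned by the removed eigenvectors and by the piecewise polynomials of degree at most $q$ on the occupied cubes of side $h$. Then $W$ contains the constants, and $\dim W\le C\tau^{2d}J_n$. Let $\xi_j$ be the component of $Ke_j$ orthogonal to $W$. By Lemma 1(iv),

$$\|\xi_j\|_2\le(nh^{2\gamma}/J_n)^{1/2}+\sqrt n\,e^{-\tau^2}\le\rho,\qquad\rho=Ch^{\gamma-s}.$$

*Step 3: A uniform likelihood bound.* This step follows the random discretization method of Barron, Huang, Li, and Luo (2008), which builds on Maurey's sampling argument. Define

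$$A_i(t)=\sqrt{\pi_i\sigma(t)}+\sqrt{(1-\pi_i)(1-\sigma(t))},$$

$$G(\eta)=\Lambda(\eta)-\Lambda(\eta_0)-2\sum_i\{1-A_i(\eta_i)\}.$$

For a fixed vector $\eta$, we have $\mathbb Ee^{-G(\eta)/2}=\prod_iA_i(\eta_i)e^{1-A_i(\eta_i)}\le1$. Hence

$$P\{G(\eta)\le-2t\}\le e^{-t}. \tag{A.6}$$

Moreover, $2\{1-A_i(t)\}\ge\{\sigma(t)-\pi_i\}^2/2$. The function $G$ is a sum of univariate functions with uniformly bounded first and second derivatives.

On the event of Theorem 1, the bound $\hat B\le(\log2)/\lambda_1$ and (A.2) show that all solutions under consideration have $|\beta_0|+\|\beta\|_1\le n^C$. Consider any coefficients in this range. Write $\eta=w+\sum_j\beta_j\xi_j$ with $w\in W$, and put $k=1+\lfloor\rho\|\beta\|_1\rfloor$.

We form a random vector $\tilde\eta$ in two independent operations. First, round the coordinates of $w$ in a fixed orthonormal basis of $W$ to adjacent integers, independently and without bias. Second, replace $\sum_j\beta_j\xi_j$ by a sum of $k$ independent vectors. Each equals $\operatorname{sign}(\beta_j)\xi_j/\rho$ with probability $\rho|\beta_j|/k$, for $j=1,\ldots,n$, and equals zero otherwise.

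With expectation over this randomization only, $\mathbb E\tilde\eta=\eta$ and $\mathbb E\|\tilde\eta-\eta\|_2^2\le\dim W+k$. Taylor's formula gives

$$G(\eta)\ge\mathbb EG(\tilde\eta)-C(\dim W+k).$$

For each $k$, the possible values of $\tilde\eta$ lie in a deterministic set of size at most $n^{C\dim W}(2n+1)^k$. Apply (A.6) to its members and sum over $k\ge1$. With probability at least $1-n^{-2}$, all of them satisfy $G(\tilde\eta)\ge-C\tau(\dim W+k)$. Consequently,

$$\Lambda(\hat\eta)-\Lambda(\eta_0)\ge\tfrac12\|\hat\pi-\pi\|_2^2-C\tau^{2d+1}J_n-C\tau\rho\hat B. \tag{A.7}$$

*Step 4: Conclusion.* We have $C\tau\rho\le n\lambda_1/2$. Combining (A.5) and (A.7) gives

$$\|\hat\pi-\pi\|_2^2+n\lambda_1\hat B\le C\tau^{2d+1}J_n.$$

This proves (11), and it gives $\hat B\le Ch^{s-\gamma-d_0}$. Therefore $n\hat B^2\le Ch^{-(3d_0+2\gamma)}$, which is the first part of (12). Finally, $n\lambda_2\hat B\le C\tau^{2d+1}J_n\lambda_2/\lambda_1$. Theorem 1 gives the second part of (12) after the constant in $\Gamma_n$ is enlarged. $\square$

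### A.3 Proof of Corollary 1

By (A.2) and the bound $\hat B\le(\log2)/\lambda_1$, all coefficients of all candidates are bounded by $e^{\tau^2}$. Rounding them to multiples of $n^{-2}$ changes $G$ by at most $C$. There are at most $\exp\{C\tau^2(k+1)\}$ rounded expansions with at most $k$ support vectors. By (A.6), outside an additional event of probability $1/n$, every candidate satisfies

$$G(\hat\eta)\ge-C\tau^2(\hat k+1).$$

One candidate has $\lambda_1\in[\lambda_1^\circ,2\lambda_1^\circ]$ and $\lambda_2\le\lambda_1\le\lambda_2^\circ$. By (A.5) and (12), its criterion value is at most $\Lambda(\eta_0)+C\tau^{2d+1}J_n+2\tau^3\Gamma_nJ_n$. The selected candidate therefore satisfies

$$\tfrac12\|\hat\pi-\pi\|_2^2+\tau^3\hat k-C\tau^2(\hat k+1)\le C\tau^{2d+1}J_n+2\tau^3\Gamma_nJ_n.$$

This gives (13) after the constant in $\Gamma_n$ is enlarged. $\square$

### A.4 Proof of Theorem 3

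(a) Let $D$ be the smallest integer with $D^d>8(2k+1)\log(n+1)$. For $c$ small enough, $D\le n_1/4$. Divide the unit cube into $D^d$ equal cells with centers $z_l$. The concentric core of each cell, of side $1/(2D)$, contains at least $n/(4D)^d$ grid points.

Let $\varphi$ be smooth, supported in $(-1/2,1/2)^d$, and equal to 1 on $[-1/4,1/4]^d$. For a small constant $c_1$, all the functions

$$\eta_\omega(x)=c_1D^{-s}\sum_l\omega_l\varphi(D(x-z_l)),\qquad\omega\in\{-1,1\}^{D^d},$$

lie in the unit ball of $C^s$.

The expansions supported on a given set of $k$ points form a linear space of dimension at most $k+1$. By Sauer's lemma, they produce at most $(n+1)^{k+1}$ patterns $(1\{\eta(x_i)>0\})_{i\le n}$. Allowing all supports gives at most $(n+1)^{2k+1}$ patterns. A majority vote in each core turns a pattern into a vector of $D^d$ signs.

By Hoeffding's inequality, a uniformly random $\omega$ differs from a given sign vector in fewer than a quarter of the coordinates with probability at most $e^{-D^d/8}$. By the choice of $D$, some $\omega$ differs from every majority vector in at least a quarter of the coordinates. Take $\eta_0=\eta_\omega$.

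Every expansion with at most $k$ support vectors then has $\eta(x_i)\eta_0(x_i)\le0$ at no fewer than $n/(8\cdot4^d)$ core points. At each of them, the two probabilities differ by at least $cD^{-s}$. Since $D^d\le Ck\log n$, this proves (14).

(b) Here $g(x)=\sum_i\alpha_ie^{-|x-x_i|}$ tends to zero at infinity and satisfies $g''=g$ away from the design points. Hence $|g|$ attains its maximum at a design point, and (9) gives $|g|\le n\lambda_1$ on the whole line.

If $\hat\beta_j>0$, then $g$ has a global maximum at $x_j$. The jump of $g'$ there, which equals $-2\alpha_j$, is thus nonpositive. By (8),

$$2n\lambda_2\hat\beta_j\le y_j-b'(\hat\eta(x_j))\le1.$$

The same argument at a minimum gives $2n\lambda_2|\hat\beta_j|\le1$ when $\hat\beta_j<0$. Summing over the support vectors proves the claim. $\square$
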